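\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}
\def\R{{\mathbb R}}
\def\PP{{\mathcal P}}
\def\DD{{\mathcal D}}

\begin{document}

\title{On Solving Linear Programs over Chebyshev Systems\\ in Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear semi-infinite program on an interval, restricted to an arbitrary grid of $N$ points, under the classical assumption that its $n$ coefficient functions form a Chebyshev or weak Chebyshev system. We prove that this linear program and its dual moment problem can be solved exactly in strongly polynomial time, for every objective and every right-hand side. The same follows for linear programs with a totally nonnegative constraint matrix. The method combines an exchange rule, which decides feasibility in at most $n(N-n)$ exchanges, with a general reduction of optimization to primal and dual parametric feasibility problems. For a Chebyshev system with trigonometric polynomial data of degree $K$, the grid may be given implicitly, and the number of operations is polynomial in $K$ and $\log N$. We also construct weak Chebyshev programs on which path following in the wide neighborhood of the central path needs $N^{\Omega(\log N)}$ steps.
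\end{abstract}

\noindent{\bf Keywords} Semi-Infinite Program $\cdot$ Chebyshev System $\cdot$ Moment Problem $\cdot$ Strongly Polynomial Algorithm

\noindent{\bf Mathematics Subject Classification} 90C34 $\cdot$ 90C05 $\cdot$ 41A50 $\cdot$ 15B48

\section{Introduction}\label{sec1}

This paper is concerned with the exact solution of the linear programs that come from semi-infinite programs on an interval. Two lines of work on such programs are relevant here. The first replaces the coefficient functions by polynomials and solves a semidefinite program. Papp \cite{Papp} does this with interpolants, and Xu, Desai and Yan \cite{XDY}, whose paper is our starting point, do it with Fourier series and the trigonometric moment problem.

The second keeps the functions and replaces the interval by a grid \cite{HK}. It leads to exchange methods, such as the Remez algorithm \cite{Powell} and Pr\'ekopa's method for discrete moment problems \cite{Prekopa}. These terminate on a finite grid, but we know of no polynomial bound on their number of steps. Interior point methods have such a bound, but it depends on the size of the numbers or on a condition measure.

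Whether this dependence can be avoided for all linear programs is Smale's ninth problem \cite{Smale}. An algorithm is {\it strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in the numbers of variables and constraints, and if on rational input all intermediate numbers have polynomial length. Such algorithms are known in fixed dimension \cite{Meg84}, for constraint matrices with short entries \cite{Tardos}, and for matrices with two nonzero entries per row or column \cite{DKNOV24}. Most recently, Dadush, Koh, Natura, Olver and V\'egh \cite{DKNOV26} obtained them for classes whose central paths have strongly polynomial straight line complexity in the sense of \cite{ADLNV}. We add to this list the programs over Chebyshev systems, which are the setting of classical approximation and moment theory \cite{KS}.

Section \ref{sec2} describes the problem and our contributions. Section \ref{sec3} solves the feasibility problem, and Section \ref{sec4} reduces optimization to it. The main theorem and its semi-infinite version are proved in Section \ref{sec5}. Section \ref{sec6} contains examples, one of which shows that the class has superpolynomial straight line complexity. Section \ref{sec7} lists open questions.

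\section{Motivation, Contributions, and Notations}\label{sec2}

The pair of programs studied in \cite{XDY} is
\begin{align*}
(P)\quad &\min\ c^\top x &&\text{s.t.}\quad \sum_{j=1}^n a_j(t)x_j\le a_0(t),\quad \forall t\in[0,2\pi],\\
(D)\quad &\max\ -\int a_0\,d\mu &&\text{s.t.}\quad \int a_j\,d\mu=-c_j,\ j=1,\ldots,n,\quad \mu\ge0.
\end{align*}
For Lipschitz data, and under Slater and boundedness conditions, their semidefinite program with truncation factor $K$ has error $O(\ln K/K)$. The constant depends on the data. One motive they give for avoiding discretization is the difficulty of finding the right points.

The test problems of \cite{XDY} share a property that their method does not use: each is a program over a Chebyshev system (Example \ref{ex1}). Continuous functions $a_1,\ldots,a_n$ form a {\it Chebyshev system} on an interval if no nontrivial combination of them has $n$ distinct zeros. This is also called the Haar condition. Algebraic polynomials, trigonometric polynomials on $[0,2\pi)$, and real exponentials are the standard examples. We ask whether this property alone allows the optimal points to be found with an effort that does not depend on the data.

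\begin{defi}
A subspace $V\subseteq\R^N$ of dimension $n$ is a {\it weak Chebyshev space} if every nonzero vector of $V$ has at most $n-1$ sign changes, zero entries being ignored.
\end{defi}

Sampling a Chebyshev system at $N\ge n$ increasing points gives a matrix $A$ whose columns span such a space. Our basic problem is
\[
(CP)\qquad \min\ c^\top x\quad\text{s.t.}\quad l\le Ax\le u,
\]
where $A\in\R^{N\times n}$ has rank $n$ and its column space is a weak Chebyshev space. The vector $c$ and the {\it walls} $l\le u$ are arbitrary, and $l_t=-\infty$ or $u_t=+\infty$ is allowed. The restriction $(P_T)$ of $(P)$ to a grid $T$ is the case in which all lower walls are infinite.

Earlier results cover special grids and special systems. For instance, the theorem of Tardos \cite{Tardos} applies to monomials on the grid $1,\ldots,N$. The algorithms of \cite{VY,DHNV} accept real matrices, but their bounds contain a condition measure of $A$. These measures are unbounded on our class, already for the system $1,t$ on four points, where the cross-ratio survives every rescaling.

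Our contributions are as follows.
\begin{itemize}
\item[(1)] Feasibility of $(CP)$ can be decided with at most $n(N-n)$ exchanges (Theorem \ref{thm-sweep}).
\item[(2)] Any solvable linear program with $m$ inequalities can be solved through $O(m^3\log m)$ one-parameter feasibility problems. These only place bounds on the primal or the dual slacks, so the objective never has to be added as a constraint (Theorem \ref{thm-red}).
\item[(3)] Program $(CP)$ is solvable in strongly polynomial time (Theorem \ref{thm-main}). For a Chebyshev system, the dependence on the size of the grid becomes polylogarithmic if the violated points form few runs that can be listed (Theorem \ref{thm-grid}).
\item[(4)] On some programs $(CP)$, polygonal paths in the wide neighborhood of the central path need $N^{\Omega(\log N)}$ segments (Theorem \ref{thm-path}). So (3) does not follow from the criterion of \cite{DKNOV26}.
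\end{itemize}
The step from (1) to (3) needs an argument, because the constraint $c^\top x\le\gamma$ destroys the Chebyshev property. For two variables per inequality, four decades separated the feasibility algorithm \cite{Meg83b} from the optimization algorithm \cite{DKNOV24}.

\medskip
{\bf Notations and Symbols:}

We write $[N]=\{1,\ldots,N\}$ and assume $N\ge2$. The $t$-th entry of a vector $p$ is $p_t$ or $p(t)$, and $\mathbf e_t$ is the $t$-th unit vector. A set $I\subseteq[N]$ is a {\it basis} of $V$ if the restriction $V\to\R^I$ is bijective. For $i\in I$, the Lagrange vector $L^I_i\in V$ equals $1$ at $i$ and $0$ on the rest of $I$. These vectors form the {\it tableau} of $I$. The number of elements of $I$ strictly between $i$ and $t$ is $\nu_I(i,t)$. An {\it operation} is an addition, subtraction, multiplication, division or comparison. As in \cite{XDY}, $v(P)$ and $S(P)$ are the optimal value and the solution set of $(P)$.

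\section{The Corridor Problem}\label{sec3}

Given a subspace $V\subseteq\R^N$ and walls $l\le u$, the {\it corridor problem} asks for a vector $p\in V$ with $l\le p\le u$, or else for a {\it certificate}, that is, a vector $y\in V^\perp$ with
\[
\beta(y):=\sum_{y_t>0}y_tu_t+\sum_{y_t<0}y_tl_t<0 .
\]
The two answers exclude each other, since together they would give $0=y^\top p\le\beta(y)$. We need the following classical facts.

\begin{lem}\label{lem-sign}
Let $A\in\R^{N\times n}$ have rank $n$. Its column space $V$ is a weak Chebyshev space if and only if no two $n\times n$ minors of $A$ have opposite signs. In this case:
\begin{itemize}
\item[(a)] $(-1)^{\nu_I(i,t)}L^I_i(t)\ge0$ for every basis $I$, every $i\in I$ and every $t\notin I$;
\item[(b)] $V^*=\{((-1)^ty_t)_t: y\in V^\perp\}$ is a weak Chebyshev space.
\end{itemize}
\end{lem}

\begin{proof}
The equivalence is due to Gantmacher and Krein \cite{GK}; see also \cite{Karp}. Let $\Delta_I$ be the minor on the rows $I$, taken in increasing order. Cramer's rule gives
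\[
L^I_i(t)=(-1)^{\nu_I(i,t)}\Delta_{(I\setminus\{i\})\cup\{t\}}/\Delta_I,
\]
which proves (a). Any two bases are joined by single exchanges, so (a) in turn implies the condition on the minors.

It therefore suffices to check (a) for $V^*$. Its bases are the complements $I^c$. For $t\notin I$, the vector $\mathbf e_t-\sum_{i\in I}L^I_i(t)\mathbf e_i$ lies in $V^\perp$. Hence the Lagrange vector of $V^*$ belonging to $t$ has the entry $(-1)^{|t-i|-1}L^I_i(t)$ at $i\in I$. Now use $|t-i|-1=\nu_I(i,t)+\nu_{I^c}(i,t)$.
\end{proof}

Let $V$ be a weak Chebyshev space of dimension $n$, and suppose first that the walls are finite. We say that $p$ {\it touches side} $+1$ at $t$ if $p_t=u_t$, and {\it violates} it if $p_t>u_t$. For side $-1$, the conditions are $p_t=l_t$ and $p_t<l_t$. Put $\sigma_i=(-1)^i$ for $i\ge0$. The following algorithm keeps $n$ contact points on alternating sides and only ever moves them to the right.

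\begin{alg}\label{alg-sweep}\leavevmode
\begin{description}
\item[Step 0:] Scan the coordinates from left to right and keep each one that is independent, on $V$, of the earlier ones. This gives a basis $I=\{t_1<\cdots<t_n\}$. Let $p\in V$ touch side $\sigma_i$ at $t_i$ for every $i$.
\item[Step 1:] If $l\le p\le u$, return $p$. Otherwise, let $k$ be the first violated coordinate, $\sigma$ the violated side, and $r$ the number of contacts $t_i<k$. If $r=0$ or $\sigma_r=-\sigma$, go to Step 4. Otherwise, release the $r$-th contact by setting $f=t_r$.
\item[Step 2:] At this point $I=\{t_i:i\ne r\}\cup\{f\}$. The points $t_1,\ldots,t_{r-1}$ cut the rest of $[k]$ into gaps, numbered $0,\ldots,r-1$ from the left. Let $f$ lie in gap $j$, and put $q=\sigma_jL^I_f$. Replace $p$ by $p+\alpha q$, where $\alpha\ge0$ is the largest value for which the constraints at $1,\ldots,k-1$ hold and $p_k$ has not passed the violated wall.
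\item[Step 3:] If $p$ touches side $\sigma$ at $k$, replace $f$ by $k$ in $I$, set $t_r=k$, and go to Step 1. Otherwise, let $\tau<k$ be the first coordinate that blocks the move, let it lie in gap $i$, and replace $f$ by $\tau$ in $I$. If $i=0$, go to Step 4. If $i\ge1$, set $f=t_i$, then set $t_i=\tau$, and go to Step 2.
\item[Step 4:] Return $y=\sigma\big(\mathbf e_k-\sum_{j\in I}L^I_j(k)\mathbf e_j\big)$.
\end{description}
\end{alg}

An {\it exchange} is a change of one of the numbers $t_i$.

\begin{thm}\label{thm-sweep}
For a weak Chebyshev space of dimension $n$ in $\R^N$, Algorithm \ref{alg-sweep} solves the corridor problem with at most $n(N-n)$ exchanges and $O(N^4)$ operations. The same bounds can be attained when some walls are infinite.
\end{thm}

\begin{proof}
The algorithm maintains the following invariants. In Step 1, $p$ touches side $\sigma_i$ at $t_i$ for all $i$. In Step 2, this holds for all $i\ne r$, the constraints in $[k-1]$ hold, $k$ is violated, and $f<k$.

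Consider Step 2. The vector $q$ vanishes at $t_i$ for $i\neq r$, so these contacts are kept. By Lemma \ref{lem-sign}(a),
\begin{equation}\label{eq-q}
\sigma_iq_t\ge0\quad\text{for every $t$ in gap $i$},\qquad i=0,\ldots,r-1 .
\end{equation}
The coordinate $k$ lies in gap $r-1$ and $\sigma_{r-1}=-\sigma$, so its violation does not grow. The step $\alpha$ is finite because $q_f\ne0$. The coordinate that enters $I$ in Step 3 has a nonzero entry in $q$, so $I$ remains a basis. By \eqref{eq-q}, a blocking coordinate in gap $i$ touches side $\sigma_i$. For $i\ge1$ it can therefore take the place of $t_i$, and the contacts stay in order. This proves the invariants.

Every exchange strictly increases one $t_i$, and always $i\le t_i\le N-n+i$. Thus there are at most $n(N-n)$ exchanges. Every pass through Steps 2 and 3, except possibly the last, makes an exchange. A pass costs $O(N^2)$ operations for updating the tableau.

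It remains to check Step 4. The successive values of $k$ increase, so all changes of $I$ have taken place inside the current $[k]$. By the choice in Step 0, the number $r=|I\cap[k]|$ is therefore the dimension of the restriction of $V$ to $[k]$. It follows that $L^I_j(k)=0$ for $j\in I$ with $j>k$.

Write $I\cap[k]=\{j_1<\cdots<j_r\}$. Whichever way Step 4 was reached, $p$ touches side $-\sigma(-1)^{r-h}$ at $j_h$. By Lemma \ref{lem-sign}(a), the entry $y_{j_h}=-\sigma L^I_{j_h}(k)$ is zero or has this same sign. Let $\omega$ be the value of the violated wall at $k$. Since $y\in V^\perp$,
\[
\beta(y)=y^\top p-\sigma(p_k-\omega)=-\sigma(p_k-\omega)<0 .
\]

Infinite walls are replaced by $\pm\Omega$, where $\Omega$ is a symbol. All quantities are then affine in $\Omega$, and we decide each comparison as it would be decided for all large $\Omega$. If the run returns $p$, we substitute a value of $\Omega$ at which the finite walls are respected. If it returns $y$, then $\beta(y)<0$ for all large $\Omega$. The coefficient of $\Omega$ in $\beta(y)$ is the sum of $|y_t|$ over the infinite walls used, so no such wall is used.
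\end{proof}

\begin{remark}
Elements of a Chebyshev space that touch two walls alternately are the subject of Karlin's oscillation theorem \cite{Karlin,KS}. For the system $1,t$, Algorithm \ref{alg-sweep} is close to O'Rourke's on-line method for passing a line through vertical segments \cite{ORourke}. The point of Theorem \ref{thm-sweep} is that the contacts can be moved monotonically in every dimension.
\end{remark}

We also need a version with a parameter. Let $l',u'\ge0$, and suppose that the corridor with walls $l-gl'$ and $u+gu'$ meets $V$ for some $g\ge0$. Write $\beta_g$ for the function $\beta$ of this corridor. The {\it widening problem} asks for the least such $g^*\ge0$ and for a solution $p$ at $g^*$. If $g^*>0$, it also asks for $y\in V^\perp$ with $\beta_0(y)<0=\beta_{g^*}(y)$.

\begin{lem}\label{lem-widen}
For a weak Chebyshev space in $\R^N$, the widening problem can be solved in $O(N^6\log N)$ operations.
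\end{lem}

\begin{proof}
We use Megiddo's parametric search \cite{Meg83a}. The feasible values of $g$ form a closed half-line, so one run of Algorithm \ref{alg-sweep} at a given $g\ge0$ decides whether $g^*\le g$. We first try $g=0$.

If this fails, we simulate the algorithm for $g$ slightly smaller than the unknown $g^*$. The tableaus do not involve $g$. The entries of $p$ and the candidates for $\alpha$ are affine in $g$ and $\Omega$. The comparisons that involve $g$ come in $O(N^2)$ batches, one for each search for $k$ and one for each ratio test. A batch consists of $O(N^2)$ sign tests of affine functions, if we compare all pairs of candidates. Tests with a nonzero coefficient of $\Omega$ are immediate. For the others, we sort the positive roots and locate $g^*$ among them by bisection, using $O(\log N)$ runs. This determines all the signs just below $g^*$.

The simulation ends with a vector $y$ that is a certificate for all $g$ slightly below $g^*$. The function $g\mapsto\beta_g(y)$ is affine and nondecreasing, and it is nonnegative at $g^*$. So $g^*$ is its root. A last run at $g^*$ gives $p$.
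\end{proof}

\section{Transforming a Linear Program into a Sequence of Widening Problems}\label{sec4}

In this section, $W\subseteq\R^m$ is an arbitrary subspace and $b,\hat c\in\R^m$. Put
\[
\PP=\{z\in b+W: z\ge0\},\qquad \DD=\{s\in\hat c+W^\perp: s\ge0\},
\]
and assume that both sets are nonempty. We want to minimize $\hat c^\top z$ over $\PP$. By linear programming duality, there is a pair $(z^*,s^*)\in\PP\times\DD$ with $(z^*)^\top s^*=0$, and such pairs are exactly the optimal ones. We fix one for the analysis. The optimality gap of $z\in\PP$ is
\[
\gamma(z):=\hat c^\top(z-z^*)=z^\top s^* .
\]
Since $z-z^*$ is orthogonal to $s-s^*$, we have
\begin{equation}\label{eq-gap}
z^\top s=\gamma(z)+(z^*)^\top s\qquad\text{for all }(z,s)\in\PP\times\DD .
\end{equation}
For $w\in\R^m$ with $w\ge0$, and for $z\in\PP$, define
\[
g(w)=\min_{z'\in\PP}\ \max_j w_jz'_j,\qquad \lambda(z)=\min_{s\in\DD}\ \max_j z_js_j .
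\]
After a translation, these are widening problems for $W$ and for $W^\perp$. The walls are $0\le z'_j\le g/w_j$ and $0\le s_j\le g/z_j$, where a zero denominator means an infinite wall.

We use the usual rounding to a vertex. Let a linear function be bounded below on $\PP$, and let $z\in\PP$. As long as some nonzero $h\in W$ is supported within the support of $z$, we find one by Gaussian elimination. One of $\pm h$ has a negative entry and does not increase the function, and we follow it until a coordinate vanishes. After $O(m^4)$ operations we reach a vertex at which the function is no larger.

\begin{lem}\label{lem-steps}\leavevmode
\begin{itemize}
\item[(a)] Given $w\ge0$, one widening problem for $W$ and one rounding yield a vertex $z$ of $\PP$ with $w^\top z\le m\,g(w)$.
\item[(b)] For $z\in\PP$ we have $\gamma(z)/m\le\lambda(z)\le\gamma(z)$. Moreover, $s^*_j\le m\lambda(z)/z_j$ whenever $z_j>0$.
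\item[(c)] Given $z\in\PP$, one widening problem for $W^\perp$ yields $\lambda(z)$. If $\lambda(z)=0$, it yields an optimal pair. Otherwise, one rounding yields a vertex $z'$ with $\gamma(z')\le(1-1/m)\gamma(z)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Round a point that attains $g(w)$, using the function $w^\top z$.

(b) The choice $s=s^*$ gives $\lambda(z)\le\gamma(z)$. By \eqref{eq-gap}, every $s\in\DD$ has $z^\top s\ge\gamma(z)$, which gives $m\lambda(z)\ge\gamma(z)$. Finally, $z_js_j^*\le\gamma(z)$.

(c) If $\lambda(z)=0$, the minimizing $s$ has $z^\top s=0$. Otherwise, the widening problem for $s-\hat c\in W^\perp$ returns $y\in W$. It uses no infinite wall, so $y_j>0$ only where $z_j>0$, and
\[
\beta_g(y)=g\sum_{y_j>0}\frac{y_j}{z_j}-\hat c^\top y .
\]
The sum is positive, and we scale $y$ to make it $1$. Then $\hat c^\top y=\lambda(z)$ and $y\le z$. Thus $z-y\in\PP$, and $\gamma(z-y)=\gamma(z)-\lambda(z)\le(1-1/m)\gamma(z)$. Round $z-y$, using the objective.
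\end{proof}

Part (c) is Wallacher's minimum ratio step; see McCormick and Shioura \cite{MS}, who show that repeating it is not strongly polynomial. We use it only in short bursts, to collect upper bounds $\bar s_j$ on the unknown numbers $s^*_j$. These bounds then serve as weights for a fresh start. Put
\[
\Gamma=2m^2,\qquad H=\lfloor m\ln(4m^4)\rfloor+1 .
\]

\begin{alg}\label{alg-red}\leavevmode
\begin{description}
\item[Step 0:] Set $\bar s_j=+\infty$ for all $j$.
\item[Step 1:] Begin a {\it phase}. Set $F=\{j:\bar s_j<\infty\}$. Set $w_j=\bar s_j$ for $j\in F$ and $w_j=0$ for $j\notin F$.
\item[Step 2:] Begin a {\it round}. Find a vertex $z^0$ with $w^\top z^0\le m\,g(w)$ by Lemma \ref{lem-steps}(a).
\item[Step 3:] For $h=0,\ldots,H$, apply Lemma \ref{lem-steps}(c) to $z^h$. If $\lambda(z^h)=0$, return the optimal pair. Otherwise, call the new vertex $z^{h+1}$, and replace $\bar s_j$ by $\min\{\bar s_j,\ m\lambda(z^h)/z^h_j\}$ for all $j$ with $z_j^h>0$.
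\item[Step 4:] For every $j\in F$ with $\bar s_j<w_j/\Gamma$, remove $j$ from $F$ and set $w_j=0$. If the phase has had $m+1$ rounds, go to Step 1. Otherwise, go to Step 2.
\end{description}
\end{alg}

\begin{thm}\label{thm-red}
Let $W$ be any subspace of $\R^m$, and let $\PP$ and $\DD$ be nonempty. Algorithm \ref{alg-red} returns an optimal pair within $m+1$ phases. It solves $O(m^2)$ widening problems for $W$ and $O(m^3\log (2m))$ widening problems for $W^\perp$, and it performs at most one rounding for each.
\end{thm}

\begin{proof}
The numbers $\bar s_j$ are positive and never increase. By Lemma \ref{lem-steps}(b), $\bar s_j\ge s_j^*$ at all times. Call $j$ {\it settled} if $\bar s_j\le\Gamma s^*_j$. A settled index stays settled. We show that every completed phase settles a new index, which proves the theorem.

If $j$ is settled when the phase begins, then $j\in F$ and $w_j\le\Gamma s_j^*$. As $\bar s_j\ge s_j^*$, Step 4 never removes it. Hence no index outside the current $F$ was settled when the phase began.

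Consider a round in which the algorithm does not stop, and write $g=g(w)$. Since $s^*_j\le w_j$ on $F$,
\begin{equation}\label{eq-F}
\sum_{j\in F}z^0_js^*_j\le w^\top z^0\le mg .
\end{equation}

{\it Case 1: $\gamma(z^0)>2mg$.} By \eqref{eq-F}, the indices outside $F$ contribute more than half of $\gamma(z^0)=\sum_jz^0_js^*_j$. So some $j\notin F$ satisfies
\[
z^0_js^*_j>\frac{\gamma(z^0)}{2m}\ge\frac{\lambda(z^0)}{2m}.
\]
After Step 3 we have $\bar s_j\le m\lambda(z^0)/z^0_j<\Gamma s^*_j$. Thus $j$ has become settled during this phase.

{\it Case 2: $\gamma(z^0)\le2mg$.} The algorithm did not stop, so $\gamma(z^0)>0$ and $g>0$. By the choice of $H$,
\[
\lambda(z^H)\le\gamma(z^H)\le2mg\,e^{-H/m}<\frac{g}{m\Gamma}.
\]
By the definition of $g(w)$, some $j\in F$ satisfies $w_jz^H_j\ge g$. After Step 3,
\[
\bar s_j\le\frac{m\lambda(z^H)}{z^H_j}<\frac{g}{\Gamma z_j^H}\le\frac{w_j}{\Gamma},
\]
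so Step 4 removes $j$ from $F$.

Case 2 can occur at most $m$ times in a phase. A completed phase has $m+1$ rounds, so Case 1 occurs in it.
\end{proof}

\begin{remark}
The algorithm need not know which indices are settled, or which case has occurred. Measuring progress by a bounded number of irreversible events is familiar from Tardos \cite{Tardos} and from the crossover events of Vavasis and Ye \cite{VY}. In those works, the time to the next event is governed by the matrix. Here the widening problems take over that role.
\end{remark}

\section{Complexity Analysis and Algorithm}\label{sec5}

The two preceding sections combine into the main theorem.

\begin{thm}\label{thm-main}
Let $A\in\R^{N\times n}$ have rank $n$, and let its column space be a weak Chebyshev space. There is a deterministic algorithm that, for any $c$ and any walls $l\le u$, does one of the following:
\begin{itemize}
\item[(a)] it reports that $(CP)$ is infeasible;
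\item[(b)] it returns a feasible direction along which $c^\top x$ is unbounded below;
\item[(c)] it returns optimal solutions of $(CP)$ and of its dual.
\end{itemize}
It uses $O(N^9\log^2N)$ operations. On rational input, all intermediate numbers have length polynomial in the length of the input.
\end{thm}

\begin{proof}
We first test feasibility by Theorem \ref{thm-sweep}. Let $E$ be the set of finite walls, and let $m=|E|\le2N$. The slacks $u_t-(Ax)_t$ and $(Ax)_t-l_t$ at these walls form a vector $z=b+Gx\in\R^E$. Let $W$ be the column space of $G$. If $c$ is not orthogonal to the kernel of $G$, we are in case (b). Otherwise, we solve $G^\top\hat c=c$. Then $(CP)$ is the minimization of $\hat c^\top z$ over $\PP$, and $\DD$ is the set of feasible dual multipliers. The case $m=0$ is trivial.

We claim that corridor and widening problems for both $W$ and $W^\perp$ are covered by Section \ref{sec3}. Let $\tilde V\subseteq\R^{2N}$ arise from the column space of $A$ by writing each coordinate twice in a row, once for each wall. This creates no sign changes, so $\tilde V$ is a weak Chebyshev space. By Lemma \ref{lem-sign}(b), so is $\tilde V^\perp$ after the signs of some coordinates are reversed. Reversing a sign only reflects the corresponding pair of walls.

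Up to such reversals, $W$ is the projection of $\tilde V$ onto $\R^E$, and $W^\perp$ consists of the vectors of $\tilde V^\perp$ that vanish outside $E$. A problem for $W$ is therefore a problem for $\tilde V$ with walls $\pm\infty$ outside $E$. Its certificates vanish outside $E$, so they lie in $W^\perp$. A problem for $W^\perp$ is a problem for $\tilde V^\perp$ with both walls equal to $0$ outside $E$. Its certificates restrict to vectors of $W$ with the same value of $\beta$. This proves the claim.

Next we test whether $\DD$ is empty. A certificate is a vector $y\in W$ with $y\le0$ and $\hat c^\top y>0$. Any $x$ with $Gx=-y$ then gives case (b). If $\DD$ is nonempty, we run Algorithm \ref{alg-red} and recover $x$ from $z$ by elimination. Theorem \ref{thm-red} and Lemma \ref{lem-widen} give the number of operations.

Now let the input be rational, of length $L$. Tableau entries, and hence the entries of certificates, are ratios of minors. Each vector $p$ in Algorithm \ref{alg-sweep} interpolates wall values on a basis. So the numbers in one widening problem have length polynomial in $L$ and in the length of its walls. A rounding applies at most $m$ linear maps $z\mapsto z-(z_j/h_j)h$. Each $h$ is computed from $W$ and a support alone, so these maps have length polynomial in $L$.

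Between calls, Algorithm \ref{alg-red} retains only vertices $z$ of $\PP$ and numbers $m\lambda(z)/z_j$ belonging to vertices. Their lengths are bounded by a fixed polynomial in $L$, whatever happened earlier. Hence the lengths do not accumulate.
\end{proof}

\begin{cor}\label{cor-apps}
Let $A$ be as in Theorem \ref{thm-main}. The following problems are solvable in strongly polynomial time:
\begin{itemize}
\item[(a)] $\min\{c^\top x: l\le Bx\le u,\ l'\le x\le u'\}$, where $B$ is totally nonnegative, that is, all minors of $B$ are nonnegative;
\item[(b)] the discrete moment problem $\min\{f^\top\mu: A^\top\mu=y,\ l\le\mu\le u\}$;
\item[(c)] the minimization of $\max_t\omega_t|f_t-(Ax)_t|$ or of $\sum_t\omega_t|f_t-(Ax)_t|$, for any $f$ and any positive weights $\omega_t$.
\end{itemize}
\end{cor}

\begin{proof}
(a) Place the rows $(-1)^{j-1}\mathbf e_j^\top$, for $j=n,n-1,\ldots,1$, on top of $B$. By Laplace expansion, the maximal minors of the resulting matrix are $1$ and the minors of $B$. So Lemma \ref{lem-sign} applies.

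(b) Let $V$ be the column space of $A$. After a translation and a change of signs, this is a program $(CP)$ for $V^*$.

(c) The first problem is the widening problem with walls $f_t\pm g/\omega_t$. The second is the dual of $\max\{f^\top\mu:A^\top\mu=0,\ -\omega\le\mu\le\omega\}$, which falls under (b).
\end{proof}

We return to $(P)$, where the grid should be very fine. Let $T$ have $N\ge n$ points, accessible by their rank in increasing order, and write $a(t)=(a_1(t),\ldots,a_n(t))^\top$. A {\it run} is a set of consecutive grid points. We make two assumptions:
\begin{itemize}
\item[(A1)] $a_1,\ldots,a_n$ form a Chebyshev system on an interval containing $T$.
\item[(A2)] For $x\in\R^n$ and $\xi\in\{0,1\}$, the set $U(x,\xi)=\{t\in T:a(t)^\top x>\xi a_0(t)\}$ is a union of at most $\kappa$ runs, where $\kappa\geq1$ is known, and a routine listing these runs is available.
\end{itemize}
Let $T_0$ consist of the first $n$ points of $T$. We order the vectors $x$ lexicographically, first by $c^\top x$ and then by their slacks at the points of $T_0$. By (A1), this is a total order.

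The next algorithm is Clarkson's reweighting scheme \cite{Clarkson}, with quantiles in place of random samples.

\begin{alg}\label{alg-grid}\leavevmode
\begin{description}
\item[Step 0:] Give every $t\in T$ the weight $\omega(t)=1$, and put $Q=3n\kappa$.
\item[Step 1:] For $i=1,\ldots,Q$, take the first grid point at which the cumulative weight reaches $i\,\omega(T)/Q$. Let $S$ consist of these points and $T_0$.
\item[Step 2:] Solve $(P_S)$. If it is infeasible, report that $(P_T)$ has no optimal solution. If it is unbounded, let $x$ be an improving feasible direction and put $\xi=0$. Otherwise, let $x$ be its least feasible vector and put $\xi=1$.
\item[Step 3:] If $\xi=1$ and $U(x,\xi)$ is empty, return $x$. Otherwise, double the weights on $U(x,\xi)$. If this has been done more than $3n\ln N$ times, report that $(P_T)$ has no optimal solution. If not, go to Step 1.
\end{description}
\end{alg}

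\begin{thm}\label{thm-grid}
Under (A1) and (A2), Algorithm \ref{alg-grid} returns an optimal solution of $(P_T)$ or correctly reports that there is none. It calls the routine of (A2) $O(n\log N)$ times. The number of other operations and of function evaluations is polynomial in $n$, $\kappa$ and $\log N$.
\end{thm}

\begin{proof}
Step 2 needs at most $n+1$ applications of Theorem \ref{thm-main}. After each, we pass to the optimal face by turning the constraints with positive multipliers into equations, which preserves the form $(CP)$. The later objectives are slacks, so they are bounded below. The weights form a step function with $O(\kappa n\log N)$ pieces, and its quantiles are found by bisection. This gives the stated cost.

A returned vector is feasible for $(P_T)$ and optimal for a relaxation, so it is optimal. Conversely, suppose that $(P_T)$ has an optimal solution, and let $x^*$ be its least feasible vector. The feasible polyhedron is pointed and has finitely many vertices and extreme rays. Hence, for all small $\delta>0$, the vector $x^*$ minimizes
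\[
c^\top x+\sum_{i=1}^n\delta^i\cdot(\text{slack of $x$ at the $i$-th point of }T_0).
\]
By duality and Carath\'eodory's theorem, it still does so when only a suitable set $B$ of at most $n$ constraints is kept. One set $B$ works for a sequence $\delta\to0$. Therefore every $x$ that satisfies the constraints in $B$ is at least $x^*$ in our order.

It follows that $U(x,\xi)$ meets $B$ whenever the weights are doubled. For $\xi=0$, the vector $x^*+x$ would otherwise satisfy $B$ and precede $x^*$. For $\xi=1$, the vector $x$ is at most $x^*$ and is infeasible for $(P_T)$, so it precedes $x^*$.

The set $U(x,\xi)$ is disjoint from $S$, and a run disjoint from $S$ has weight below $\omega(T)/Q$. Each doubling thus multiplies $\omega(T)$ by at most $1+1/(3n)$. After $R$ doublings,
\[
2^{R/n}\le\omega(B)\le\omega(T)\le Ne^{R/(3n)},
\]
so $R<3n\ln N$. The algorithm therefore returns a vector before it reaches its limit.
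\end{proof}

\begin{cor}\label{cor-trig}
Let $a_0,\ldots,a_n$ be trigonometric polynomials of degree at most $K\ge1$, given by their coefficients, and let $a_1,\ldots,a_n$ form a Chebyshev system on $(0,2\pi)$.
\begin{itemize}
\item[(a)] Let $T\subset(0,2\pi)$ have $N\ge n$ points, accessed through the values $\cot(t/2)$. Then $(P_T)$ can be solved, or shown to have no optimal solution, in a number of operations polynomial in $K$ and $\log N$.
\item[(b)] For $0<\varepsilon<1$, there is an explicit such grid with $N=O(K^2/\varepsilon)$ on which every optimal solution $x$ satisfies
\[
c^\top x\le v(P),\qquad a(t)^\top x-a_0(t)\le\varepsilon\,\|a_0-a^\top x\|_\infty\quad\forall t\in[0,2\pi].
\]
If $S(P)$ is nonempty and bounded, such a solution exists for all sufficiently small $\varepsilon$.
\end{itemize}
\end{cor}

\begin{proof}
(a) Put $y=-\cot(t/2)$ and multiply each constraint by $(1+y^2)^K$. The data become polynomials in $y$ of degree at most $2K$, so $n\le 2K+1$ and we may take $\kappa=K+1$. Sturm's theorem decides whether a nonzero polynomial has a root in a given interval. To list the runs, we repeatedly bisect those ranges of grid points whose convex hull contains a root. There are at most $2K$ such ranges on each of $O(\log N)$ levels.

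(b) Let $J$ be the least power of two with $J^2\ge2K^2/\varepsilon$, and take $y=i/J$ for $|i|\le J^2$. Neighboring grid points on the circle are at most $4/J$ apart. The slack $\varphi=a_0-a^\top x$ is nonnegative at all of them. The error bound for linear interpolation and Bernstein's inequality give
\[
\varphi\ge-\tfrac18(4/J)^2\|\varphi''\|_\infty\ge-2K^2J^{-2}\|\varphi\|_\infty\ge-\varepsilon\|\varphi\|_\infty .
\]
Also $c^\top x\le v(P)$, because $(P_T)$ is a relaxation. If $S(P)$ is nonempty and bounded, no unit vector $h$ satisfies $c^\top h\le0$ and $a(t)^\top h\le0$ for all $t$. By compactness, the same is true on every sufficiently fine grid, so $(P_T)$ has an optimal solution.
\end{proof}

\section{Examples}\label{sec6}

\begin{exam}\label{ex1}
In the first four test problems of \cite{XDY}, the functions $a_1,\ldots,a_n$ span the polynomials of degree below $n$. In the fifth, $a_j(t)=-2\cos((2j-1)t/2)$. These functions change sign under $t\mapsto2\pi-t$, so the constraints fold into two-sided constraints on $[0,\pi)$. There they form a Chebyshev system, because $a_j(t)/\cos(t/2)$ is a polynomial of degree $j-1$ in $\cos t$. Hence Theorem \ref{thm-main} applies to all five problems, on any grid for which the constraint matrix has rank $n$.
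\end{exam}

The second example shows that following the central path would not give Theorem \ref{thm-main}. It uses the tropical method of Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ} and the max central path of \cite{ADLNV}. The additional task is to stay within the Chebyshev class.

\begin{exam}\label{ex2}
Fix an integer $d\ge1$ and a number $\theta>1$. Put $k=2^d$ and $\delta_h=k^{-h}$. Divide the points $-\delta_h+2i\delta_{h+1}$, $0\le i\le k$, into the set $M_h^+$ with $i$ even and the set $M_h^-$ with $i$ odd.

Take a complete binary tree of height $d$. The root has type $+$, and each inner node $a$ has a child $a^+$ of type $+$ and a child $a^-$ of type $-$. Each node carries a variable $x_a\ge0$. Leaves of type $-$ satisfy $x_a\le1$, and we minimize the sum of the variables at the leaves of type $+$. A node $a$ of height $h+1$ and type $\pm$ satisfies
\begin{equation}\label{eq-tree}
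f_{a,\mu}(x):=\theta^{-\delta_{h+1}/2}\big(\theta^{-\mu/2}x_{a^+}+\theta^{\mu/2}x_{a^-}\big)-x_a\ge0\qquad\forall\mu\in M_h^\pm .
\end{equation}
The optimal value is $0$. The program has strictly feasible points and a bounded solution set, so it has a central path.
\end{exam}

With the slacks and multipliers of Section \ref{sec5}, the {\it wide neighborhood} of the central path is
\[
\mathcal N(\eta)=\{(z,s)\in\PP\times\DD:\ z_js_j\ge\eta\,z^\top s\ \text{ for all }j\}.
\]

\begin{thm}\label{thm-path}
Example \ref{ex2} is a program $(CP)$ with $N\le3\cdot4^d$ rows. If $\eta>0$ and $\theta^{2\delta_d}>4^{d+1}/\eta$, then every polygonal path in $\mathcal N(\eta)$ from a pair with $z^\top s\ge\theta$ to a pair with $z^\top s\le1/\theta$ has at least $2^{d^2-1}=N^{\Omega(\log N)}$ segments.
\end{thm}

\begin{proof}
{\it The Chebyshev property.} We attach to each node $a$ a list $\mathcal L_a$ of linear forms that begins and ends with $x_a$. For a leaf, $\mathcal L_a=(x_a)$. For an inner node,
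\[
\mathcal L_a=\big(x_a,\ \mathcal L_{a^+},\ (f_{a,\mu})_\mu,\ \mathcal L_{a^-},\ x_a\big),
\]
with $\mu$ increasing. The list of the root gives the rows of $A$. It has at most $2^d(k/2+4)\le3\cdot4^d$ entries, and it contains every variable.

Let $n_a$ be the number of nodes in the subtree of $a$. We claim that the values in $\mathcal L_a$ have at most $n_a-1$ sign changes. A small perturbation of $x$ cannot lower this number, so we may assume that no form vanishes.

The sign of $f_{a,\mu}$ is the sign of the quadratic $\theta^{-\delta_{h+1}/2}(x_{a^+}\rho^2+x_{a^-})-x_a\rho$ at $\rho=\theta^{-\mu/2}$. Its signs at $\rho=\infty$ and $\rho=0$ are those of $x_{a^+}$ and $x_{a^-}$. Let $(x_{a^+},-x_a,x_{a^-})$ have $\nu$ sign changes. By Descartes' rule, the sequence $(x_{a^+},(f_{a,\mu})_\mu,x_{a^-})$ has at most $\nu$. The pairs $(x_a,x_{a^+})$ and $(x_{a^-},x_a)$ contribute exactly $2-\nu$ more. By induction, $\mathcal L_a$ has at most $2+(n_{a^+}-1)+(n_{a^-}-1)=n_a-1$ sign changes.

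{\it The largest value at the root.} For $\zeta\in[-1,1]$, define $D_0(\zeta)=\zeta$ and
\[
D_{h+1}=\operatorname{dist}(D_h,M_h^+)-\delta_{h+1}=\delta_{h+1}-\operatorname{dist}(D_h,M_h^-).
\]
By induction, $D_h$ runs back and forth between $-\delta_h$ and $\delta_h$, with slopes $\pm1$, on $k^h$ intervals of length $2\delta_h$. The functions $Z_h^\pm=(\zeta\pm D_h)/2$ satisfy $Z_0^+=\zeta$, $Z_0^-=0$ and
\begin{equation}\label{eq-trop}
Z^\pm_{h+1}=-\frac{\delta_{h+1}}2+\min_{\mu\in M_h^\pm}\max\Big\{Z_h^+-\frac\mu2,\ Z_h^-+\frac\mu2\Big\}.
\end{equation}
Let $\Phi(g)$ be the largest value of the root variable at a feasible point with objective at most $g$. For $g=\theta^\zeta$, comparing \eqref{eq-tree} with \eqref{eq-trop} gives $x_a\le2^h\theta^{Z^\pm_h(\zeta)}$ at every node of height $h$ and type $\pm$. On the other hand, $x_a=2^{-d}\theta^{Z_h^\pm(\zeta)}$ is feasible and has objective at most $g$. Hence
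\begin{equation}\label{eq-Phi}
2^{-d}\theta^{Z_d^+(\zeta)}\le\Phi(\theta^\zeta)\le2^d\theta^{Z_d^+(\zeta)} .
\end{equation}

{\it Counting segments.} Let $z_j$ be a slack that equals the root variable. Let $(z,s)\in\mathcal N(\eta)$ and $g=z^\top s>0$. By \eqref{eq-gap}, $\gamma(z)\le g$, so $z_j\le\Phi(g)$. Again by \eqref{eq-gap}, every $z'\in\PP$ with $\gamma(z')\le g$ satisfies $z'_js_j\le2g$. Therefore
\begin{equation}\label{eq-zj}
\tfrac12\eta\,\Phi(g)\le z_j\le\Phi(g).
\end{equation}
The slope of $Z_d^+$ alternates between $0$ and $1$ on $k^d$ intervals. So there are at least $k^d/2-1$ nonoverlapping pairs in which an interval of slope $1$ is followed by one of slope $0$. Put $R=\theta^{2\delta_d}$. The three endpoints of such a pair correspond to gaps $g_0$, $Rg_0$ and $R^2g_0$. There $\theta^{Z_d^+}$ takes values $Y/R$, $Y$ and $Y$, for some $Y>0$.

Suppose that one segment of the path attains all three gaps. Along it, $z_j$ is affine, and so is $g$ by \eqref{eq-gap}. The middle point is a convex combination of the outer two, with weight $1/(R+1)$ on the one with gap $R^2g_0$. By \eqref{eq-Phi} and \eqref{eq-zj}, the value of $z_j$ at the middle point satisfies
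\[
\eta\,2^{-d-1}Y\le z_j\le2^{d+1}Y/R .
\]
This contradicts $R>4^{d+1}/\eta$. So, for each pair, the path has a corner whose gap lies strictly between $g_0$ and $R^2g_0$. It therefore has at least $k^d/2=2^{d^2-1}$ segments.
\end{proof}

\begin{remark}
The last step applies equally to any continuous piecewise affine function between $\eta\Phi/2$ and $\Phi$. The least number of pieces of such a function is the straight line complexity of \cite{ADLNV}, which is thus superpolynomial on the class $(CP)$.
\end{remark}

\section{Conclusions}\label{sec7}

The Chebyshev condition on the coefficient functions makes every discretization of $(P)$ and $(D)$ with at least $n$ points solvable in strongly polynomial time, whatever the grid, the objective and the right-hand side. The condition enters through the sign rule for Lagrange vectors and through its invariance under duality. The reduction in Section \ref{sec4} does not use it, and it applies to any class of subspaces for which the primal and dual widening problems can be solved.

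The exponent in Theorem \ref{thm-main} is large, and we make no claim about practical speed. It is natural to ask whether a direct exchange rule, as simple as Algorithm \ref{alg-sweep}, can handle a general objective. We also leave open whether the theorem extends to spaces whose elements have at most $n-1+k$ sign changes, for fixed $k$.

\end{document}
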